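# Spurious stationary points under boundary-face dilations: two vs. three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boundary-face dilations give the exact gradient of an objective function discretized with cut finite elements and a piecewise-linear level-set function. This article examines whether the resulting discrete stationary points approximate stationary shapes. The model is compliance minimization for a Robin problem with volume and perimeter terms. It is discretized with a ghost penalty on all interior mesh faces, and level-set functions are compared in $W^{1,\infty}$. On the standard uniform triangulation, the answer depends on the dimension. In two dimensions, *every* nondegenerate $C^1$ level-set function is a limit of discrete local minimizers, provided that the perimeter weight dominates the Robin term. In three dimensions, a smooth nonstationary shape has a neighborhood free of discrete stationary points on all fine meshes, provided that these two terms do not cancel and that its boundary contains no piece of a cylinder parallel to a mesh edge. On general quasi-uniform meshes, nondegenerate $C^1$ limits of discrete stationary points are stationary if the jumps of the level-set gradient are $o(h^{1/2})$. Examples in both dimensions show that $O(h^{1/2})$ is not enough.

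## 1 Introduction

The main argument for discretizing before differentiating is that a descent algorithm then receives the exact slope of the function it evaluates. Such an algorithm searches for a stationary point of the discrete problem. A separate question is whether that point has anything to do with the problem before discretization. Convergence of objective values, or of global minimizers, does not settle it.

For fictitious-domain methods, Berggren [1] obtained exact derivatives by dilating boundary faces through perturbations of a piecewise-linear level-set function. Related formulas are due to Gangl & Gfrerer [9] and Shahan & Walker [20]. The calculus has since been automated and extended to several phases and to manifolds [16, 21, 22]. The formula for surface integrals requires the boundary to avoid the mesh nodes. This excludes only a null set of designs, but minimizers may well lie in that set.

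For deforming meshes, Deckelnick, Herbert & Hinze [6] prove that discrete stationary shapes accumulate at stationary shapes, under a compactness assumption on the mesh maps. For fixed meshes, Burman, He & Larson [4] compare several derivative formulas, and Gfrerer & Gangl [10] study the convergence of exact discrete derivatives in one dimension. Gong, Ma & Zhang [11] analyze a discretized gradient flow with a spline boundary. We know of no result on the limits of stationary points when the nodal level-set values are the design variables.

The perimeter alone illustrates what we find. No bounded shape is stationary for the perimeter. Nevertheless, on the uniform triangulation of a square, a circle is a limit of *local minimizers* of the discrete perimeter, with level-set functions that converge uniformly together with their gradients. The same holds for every other $C^1$ shape. On the uniform triangulation of a cube, in contrast, a sphere is not such a limit, not even of stationary points.

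The reason is topological. When a curve passes through a node, the level-set function can be rescaled on one side of the node without moving the curve. The rescaling costs nothing until the curve leaves the node, and then it creates extra length at first order. A point does not separate a surface, so this freedom is absent in three dimensions, as long as the surface is transversal to the mesh edges.

Pinning of interfaces is well known for lattice energies and periodic media [2, 8], where the energy itself has a microstructure. Here the perimeter is exact and isotropic, and only the parametrization of shapes involves the mesh. The proofs borrow calibrations and excess estimates from minimal-surface theory [14]. The use of bulk test functions on a surface is borrowed from trace finite elements [19].

The model problem is introduced in § 2, and its derivatives are recalled in § 3. The results are stated in § 4, together with a sharp criterion for general meshes. All proofs are collected in § 5.

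## 2 A model shape optimization problem

Let $D=(0,1)^d$, where $d=2$ or $3$, and fix $r\in C^\infty(\mathbb R^d)$, $\alpha>0$, and $\lambda,\gamma\in\mathbb R$. For an open Lipschitz set $O\subset\subset D$, let $u_O$ solve

$$-\Delta u_O=r\ \text{ in }O,\qquad \partial_nu_O+\alpha u_O=0\ \text{ on }\partial O, \tag{2.1}$$

and define

$$J(O)=\int_O ru_O+\lambda|O|+\gamma|\partial O|. \tag{2.2}$$

This is the model of [1], with the Robin condition on the whole boundary and with volume and perimeter terms added. We will use the densities

$$j(v)=\lambda+2rv-|\nabla v|^2,\qquad a(v)=\gamma-\alpha v^2 .$$

A function $\phi$ defines the sets $\Omega(\phi)=\{\phi<0\}$ and $\Gamma(\phi)=\{\phi=0\}$. Throughout, we fix $b\in C^1(\overline D)$, positive on $\partial D$, whose zero set is nonempty and contains no critical point. We write $\Omega=\Omega(b)$, $\Gamma=\Gamma(b)$, and $u=u_\Omega$.

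The meshes are conforming simplicial triangulations of $D$. Elements and faces are closed. Each element has diameter at most $2h$ and contains a ball of radius $ch$. The *Kuhn mesh* is obtained by splitting each cube of side $h$ into $d!$ simplices sharing the diagonal parallel to $(1,\dots,1)$. Let $W_{h,p}$ be the space of continuous piecewise polynomials of degree $p\ge1$, and put

$$\mathcal N_h(\epsilon)=\{\phi\in W_{h,1}:\|\phi-b\|_{W^{1,\infty}(D)}<\epsilon\}.$$

We work in $\mathcal N_h(\epsilon_0)$ for a small fixed $\epsilon_0$. The sets $\Omega(\phi)$ are then uniformly Lipschitz, with boundary $\Gamma(\phi)$. The notation $\phi_h\to b$ always refers to $W^{1,\infty}(D)$.

The discrete state $u_h\in W_{h,p}$ satisfies

$$\int_{\Omega(\phi)}\nabla u_h\cdot\nabla v+\alpha\int_{\Gamma(\phi)}u_hv+s_h(u_h,v)=\int_{\Omega(\phi)}rv\qquad\forall v\in W_{h,p}. \tag{2.3}$$

Here $s_h$ is the ghost penalty [3], with a fixed $\beta>0$,

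$$s_h(v,v')=\beta\sum_S\sum_{k=1}^p h^{2k-1}\int_S[\![\partial_n^kv]\!]\,[\![\partial_n^kv']\!].$$

We sum over all interior faces $S$, since a design-dependent set of faces would make the objective discontinuous [15]. The form in (2.3) is positive definite, because $s_h(v,v)=0$ forces $v$ to be a single polynomial. The discrete objective is

$$
\begin{aligned}
J_h(\phi)&=\int_{\Omega(\phi)}ru_h+\lambda|\Omega(\phi)|+\gamma|\Gamma(\phi)|\\
&=\max_{v\in W_{h,p}}\Big\{\int_{\Omega(\phi)}j(v)+\int_{\Gamma(\phi)}a(v)-s_h(v,v)\Big\},
\end{aligned}\tag{2.4}
$$

and the maximum is attained at $u_h$. We abbreviate $j=j(u)$, $a=a(u)$, $j_h=j(u_h)$, and $a_h=a(u_h)$.

## 3 Shape calculus for the model problem

### 3.1 Domain transformations

For $V\in C_c^\infty(D)^d$, the standard calculus [7] for the transformation $x+tV(x)$ yields

$$dJ(\Omega;V)=\int_\Omega\big(j\,\nabla\cdot V+2uV\cdot\nabla r+2\nabla u\cdot(\nabla V)\nabla u\big)+\int_\Gamma a\,\nabla_{\rm T}\cdot V. \tag{3.1}$$

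The first integrand is the divergence of $jV+2(V\cdot\nabla u)\nabla u$. The boundary regularity recalled in § 5.2 therefore gives

$$dJ(\Omega;V)=\int_\Gamma\big(jV\cdot n+V\cdot\nabla a+a\,\nabla_{\rm T}\cdot V\big). \tag{3.2}$$

If $\Gamma$ is smooth with summed curvature $\kappa$, this equals $\int_\Gamma(j+\partial_na+\kappa a)V\cdot n$. We call $\Omega$ *stationary* if $dJ(\Omega;\cdot)=0$.

### 3.2 Boundary-face dilations

Call $\phi$ *regular* if none of its nodal values vanishes. Suppose that $\Gamma(\phi)$ crosses a face $S=K_1\cap K_2$. Let $n_k$ and $m_k$ be the outward normal and co-normal of $\Gamma(\phi)\cap K_k$. Then

$$[\![m]\!]=m_1+m_2=\theta_S\frac{n_1+n_2}{|n_1+n_2|},\qquad\theta_S=\pm|n_1-n_2|, \tag{3.3}$$

with the plus sign at a convex ridge. Under the perturbation $\phi+tw$, where $w\in W_{h,1}$, the ridge $\Gamma(\phi)\cap S$ moves within $S$ with a velocity $v_S$ that satisfies

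$$v_S\cdot\nabla\phi|_{K_k}=-w,\qquad k=1,2. \tag{3.4}$$

Near a regular $\phi$, problem (2.3) depends smoothly on the nodal values. We may thus differentiate (2.4) with $v=u_h$ held fixed. Theorems 6.7 and 6.11 of [1] differentiate volume and surface integrals of element-wise smooth functions, and they give

$$dJ_h(\phi;w)=-\int_{\Gamma(\phi)}(j_h+\partial_na_h)\frac{w}{|\nabla\phi|}+\sum_S\int_{\Gamma(\phi)\cap S}a_h[\![m]\!]\cdot v_S. \tag{3.5}$$

For $d=2$, integrals over ridges are point evaluations.

The function $J_h$ need not be differentiable at other points, but it is locally Lipschitz (§ 5.1). Its generalized gradient $\partial J_h(\phi)$ is the convex hull of the limits of $dJ_h(\psi;\cdot)$ as regular $\psi$ tend to $\phi$ [5, Thm. 2.5.1]. We call $\phi$ *stationary* if $0\in\partial J_h(\phi)$. Every local minimizer is stationary.

## 4 Stationary points under mesh refinement

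### 4.1 Uniform meshes in two dimensions

Local minimality below refers to arbitrary small perturbations of all nodal values.

**Theorem 4.1.** *Consider the Kuhn meshes for $d=2$, and assume that $\gamma>\alpha u^2$ on $\Gamma$. For all sufficiently small $h$, there are local minimizers $\phi_h$ of $J_h$ such that $\phi_h\to b$.*

Nothing is assumed about the shape derivative of $\Omega$. The hypothesis says only that the effective surface tension $a$ is positive.

### 4.2 Uniform meshes in three dimensions

**Theorem 4.2.** *Consider the Kuhn meshes for $d=3$. Assume that the support of $dJ(\Omega;\cdot)$ contains a point $x_0\in\Gamma$ such that $\gamma\ne\alpha u(x_0)^2$ and no mesh edge is parallel to the tangent plane at $x_0$. Then there are $\epsilon,h_0>0$ such that $J_h$ has no stationary point in $\mathcal N_h(\epsilon)$ for $h<h_0$. More precisely, for each $\phi\in\mathcal N_h(\epsilon)$ and $\zeta\in\partial J_h(\phi)$, some $w\in W_{h,1}$ satisfies*

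$$|\zeta(w)|>\epsilon\int_{\Gamma(\phi)}|w|.$$

**Corollary 4.3.** *Consider the Kuhn meshes for $d=3$. Let $\Gamma$ be smooth, with $\gamma\neq\alpha u^2$ everywhere on $\Gamma$. Assume that no open piece of $\Gamma$ is everywhere tangent to one of the seven edge directions. If a sequence of discrete stationary points satisfies $\phi_h\to b$ as $h\to0$, then $\Omega$ is stationary.*

Indeed, the set where $j+\partial_na+\kappa a\ne0$ is open in $\Gamma$, whereas the points of tangency form a nowhere dense set. Every real-analytic $\Gamma$ satisfies the geometric hypothesis. The case $\gamma=0$ is included when $u$ does not vanish on $\Gamma$. The corollary identifies the possible limits; it does not assert that a convergent sequence exists.

### 4.3 General meshes

On general meshes, the relevant quantity is the roughness

$$R_h(\phi)=h^{d-2}\sum_{S\cap\Gamma(\phi)\ne\emptyset}\big|[\![\nabla\phi]\!]_S\big|^2 .$$

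It is $O(h)$ for the interpolant of a smooth $b$.

For smooth $\Gamma$, call a mesh *fitted* if a union $\Gamma_h$ of its faces, with vertices on $\Gamma$, is mapped bijectively onto $\Gamma$ by the closest-point projection. A *refined fitted mesh* is obtained from a fitted one by a barycentric subdivision, followed by the insertion of the barycenter of each element. The mesh is still held fixed when $\phi$ varies.

**Theorem 4.4.** *Let $d=2$ or $3$.*

(i) *On any mesh family as in § 2, let $\phi_h\to b$ be a sequence of stationary points with $h\to0$. Then*

$$|dJ(\Omega;V)|\le C\|V\|_{L^\infty}\liminf_{h\to0}R_h(\phi_h)\qquad\forall V\in C_c^\infty(D)^d.$$

*In particular, $\Omega$ is stationary if the largest jump of $\nabla\phi_h$ across the faces meeting $\Gamma(\phi_h)$ is $o(h^{1/2})$.*

(ii) *If $b\in C^2(\overline D)$, the minimizers of theorem 4.1 can be chosen with $R_h(\phi_h)$ bounded.*

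(iii) *Let $b$ be smooth, $\gamma>\alpha u^2$ on $\Gamma$, and $p\ge d/2$. On refined fitted meshes with $h$ small, there are local minimizers $\phi_h$ of $J_h$ with $\|\phi_h-b\|_{W^{1,\infty}}\le Ch^{1/2}$.*

Thus $R_h\to0$ cannot be weakened to boundedness, and $o(h^{1/2})$ cannot be weakened to $O(h^{1/2})$.

*Remark 4.5.* The spurious minimizers depend on the level-set function and not only on its zero set. Theorem 4.4 therefore gives a target for reinitialization. Driving $R_h$ to zero suffices, whereas uniform convergence of $|\nabla\phi_h|$ to 1 near the boundary does not.

## 5 Proofs

The constants $c,C>0$ do not depend on $h$ or on how the boundary cuts the mesh. The symbols $O(h^k)$ and $o(h^k)$ refer to $h\to0$ with all other parameters fixed. The *star* of a node is the union of the elements containing it. The *section* of an element $K$ is $\Gamma(\phi)\cap K$, and $K$ is *active* if its section has positive $(d-1)$-dimensional measure.

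### 5.1 Comparing two boundaries

Choose a smooth vector field $X$ with $X\cdot\nabla b>0$ on $\Gamma$. For small $\epsilon_0$, every Lipschitz function within $\epsilon_0$ of $b$ increases at a rate at least $c$ along the flow lines of $X$ in a fixed tube around $\Gamma$. Its zero set meets each such line exactly once.

Given $\phi$, let $\xi(x)$ be the normal of $\Gamma(\phi)$ on the flow line through $x$. Below, $e$ runs over the ridges between the planar pieces of $\Gamma(\phi)$, and $|\theta_e|$ is the size of the jump of the normal.

**Lemma 5.1.** *Let $\phi,\psi\in\mathcal N_h(\epsilon_0)$, and let $Z$ be the closure of the symmetric difference of $\Omega(\phi)$ and $\Omega(\psi)$. For Lipschitz $f$,*

$$\Big|\int_{\Gamma(\psi)}f-\int_{\Gamma(\phi)}f-\frac12\int_{\Gamma(\psi)}f\,|n-\xi|^2\Big|\le\int_Z|\nabla f|+C\sup_Z|f|\sum_e|\theta_e|\int_e|\psi|.$$

*Proof.* Since $\frac12|n-\xi|^2=1-n\cdot\xi$, the expression on the left is the difference between the fluxes of $f\xi$ through the two boundaries. The field $\xi$ is constant in the flow tube over each planar piece of $\Gamma(\phi)$. Apply the divergence theorem in each tube, between the two boundaries. The volume terms are bounded by $\int_Z|\nabla f|$. The fluxes through the wall over $e$ cancel up to a density of at most $|f||\theta_e|$. The height of this wall over $x\in e$ is at most $C|\psi(x)|$. □

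Take $f=1$, exchange $\phi$ and $\psi$, and add the two estimates. For fixed $h$, this bounds $\int|n-\xi|^2$ by a multiple of $\|\psi-\phi\|_{L^\infty}$. Hence all coefficients of (2.3) are Lipschitz in $\phi$, and $J_h$ is locally Lipschitz.

Next, insert the state for $\phi$ into the maximum (2.4) for $\psi$. With $j_h$ and $a_h$ belonging to $\phi$, we obtain

$$J_h(\psi)-J_h(\phi)\ge\frac12\int_{\Gamma(\psi)}a_h|n-\xi|^2-\int_Z(|j_h|+|\nabla a_h|)-C\sup_Z|a_h|\sum_e|\theta_e|\int_e|\psi|. \tag{5.1}$$

### 5.2 The state near the boundary

We use two known facts about a bounded Lipschitz set $O$. Their constants depend only on its Lipschitz character and on the data.

- If $z\in H^1(O)$ is harmonic and $\partial_nz\in L^2(\partial O)$, then $\nabla z$ has nontangential limits almost everywhere. Both $\|z\|_{H^{3/2}(O)}$ and the $L^2(\partial O)$ norm of the nontangential maximal function of $\nabla z$ are at most $C(\|\partial_nz\|_{L^2(\partial O)}+\|z\|_{H^1(O)})$ [12, 13, 17].
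- The solution $u_O$ is bounded in a Hölder space on $\overline O$. This is the De Giorgi–Nash estimate after reflection [18].

For $U\in C^\infty(\mathbb R^d)$, define the residual

$$\varrho(O,U)=\|r+\Delta U\|_{L^2(O)}+\|\partial_nU+\alpha U\|_{L^2(\partial O)}.$$

The function $z=u_O-U$ satisfies $\|z\|_{H^1(O)}\le C\varrho$. Subtract from $z$ the Newton potential of $(r+\Delta U)|_O$, whose $H^2(D)$ norm is at most $C\varrho$, and apply the first fact. With $O_t=\{x\in O:\operatorname{dist}(x,\partial O)<t\}$, this gives

$$\|z\|^2_{H^{3/2}(O)}+\sup_{t>0}t^{-1}\|\nabla z\|^2_{L^2(O_t)}\le C\varrho(O,U)^2. \tag{5.2}$$

Moreover, for each $\mu>0$, there is a smooth $U$ such that

$$\varrho(O,U)+\|u_O-U\|_{H^1(O)}+\|\nabla(u_O-U)\|_{L^2(\partial O)}\le\mu. \tag{5.3}$$

To construct it, split $u_O$ by a partition of unity and evaluate each piece at points shifted slightly into $O$. The shifted pieces are smooth near $\overline O$. Their Laplacians converge in $L^2(O)$ by continuity of translations. Their gradients converge in $L^2(\partial O)$ by the maximal-function bound and dominated convergence.

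Let $\mathcal T_\Gamma$ consist of the elements within a fixed multiple of $h$ from $\Gamma(\phi)$. The constants may depend on this multiple. Extend $u$ continuously to $D$, and write $\|U\|=\|U\|_{C^{p+1}(\overline D)}$.

**Lemma 5.2.** *For $\phi\in\mathcal N_h(\epsilon_0)$, small $h$, and $\varrho=\varrho(\Omega(\phi),U)$,*

$$\|u_h-U\|^2_{H^1(\Omega(\phi))}+h^{d-1}\sum_{K\in\mathcal T_\Gamma}\|\nabla(u_h-U)\|^2_{L^\infty(K)}\le C\big(\varrho^2+h^{2p-1}\|U\|^2\big). \tag{5.4}$$

*If $h\to0$ and $\phi\to b$, then $u_h-u\to0$ uniformly on $\mathcal T_\Gamma$. If these $\phi$ are regular, then also*

$$T_h(\phi;V):=\int_{\Gamma(\phi)}\big(j_hV\cdot n+V\cdot\nabla a_h+a_h\nabla_{\rm T}\cdot V\big)\to dJ(\Omega;V). \tag{5.5}$$

*Proof.* Put $O=\Omega(\phi)$ and $E=h^{1/2}\varrho+h^p\|U\|$. Extend $z=u_O-U$ to $H^{3/2}(\mathbb R^d)$. Let $y_h$ be the sum of the Lagrange interpolant $I_hU\in W_{h,p}$ and the piecewise-linear Scott–Zhang interpolant of $z$. By (5.2) and the usual interpolation estimates,

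$$\|u_O-y_h\|_{H^1(O)}+s_h(y_h,y_h)^{1/2}+s_h(I_hU,I_hU)^{1/2}\le CE.$$

Testing (2.1) and (2.3) with $u_h-y_h$ gives

$$\|u_h-u_O\|_{H^1(O)}+s_h(u_h,u_h)^{1/2}\le CE.$$

By (5.2) again, $v=u_h-I_hU$ satisfies $\|\nabla v\|^2_{L^2(O_{Ch})}+s_h(v,v)\le CE^2$.

For adjacent elements, $\|\nabla v\|^2_{L^2(K)}$ is bounded by a multiple of $\|\nabla v\|^2_{L^2(K')}$ plus the penalty on their common face. Each $K\in\mathcal T_\Gamma$ is joined to an element inside $O$ by a chain of bounded length. Hence $\sum_{\mathcal T_\Gamma}\|\nabla v\|^2_{L^2(K)}\le CE^2$, and an inverse inequality proves (5.4).

Now choose $U$ as in (5.3) for $\Omega$, so that $\varrho\le\mu+o(1)$. Since $\mu$ is arbitrary, $u_O\to u$ in $L^2_{\rm loc}(\Omega)$. The Hölder bound then gives $\sup_O|u_O-u|\to0$.

Given $K\in\mathcal T_\Gamma$, take an element $K'\subset O$ at distance $O(h)$ from it. By the embedding $H^1\subset L^6$, the mean of $|u_h-u_O|$ over $K'$ is at most $Ch^{-1/2}E$. By (5.4) and $d\le3$, the oscillation of $u_h$ over $K\cup K'$ is also at most $Ch^{-1/2}E$. Since $h^{-1/2}E\le\mu+o(1)$, uniform convergence follows.

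Finally, the integrand of $T_h$ is quadratic in $(u_h,\nabla u_h)$. By (5.4), replacing $u_h$ by $U$ changes $T_h$ by at most $C_V\mu+o(1)$. The resulting integral converges to the corresponding one over $\Gamma$. By (5.3), that integral is within $C_V\mu$ of (3.2). □

The choice $U=0$ gives the bound

$$h^{d-1}\sum_{K\in\mathcal T_\Gamma}\big(1+\|\nabla u_h\|^2_{L^\infty(K)}\big)\le C. \tag{5.6}$$

### 5.3 Dilations that imitate a transformation

Given $\phi$, choose for each node $x$ an element $K_x\ni x$. We take it active if possible, and otherwise meeting $\Gamma(\phi)$ if possible. Define $w_V\in W_{h,1}$ by $w_V(x)=-V(x)\cdot\nabla\phi|_{K_x}$. Then

$$\omega_K:=\|w_V+V\cdot\nabla\phi\|_{L^\infty(K)}\le\|V\|_{L^\infty}\max_{x\text{ vertex of }K}\big|\nabla\phi|_K-\nabla\phi|_{K_x}\big|+O(h^2). \tag{5.7}$$

Let $l_S$ be the upper limit of the $(d-2)$-dimensional measure of $\Gamma(\psi)\cap S$ as regular $\psi$ tend to $\phi$.

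**Lemma 5.3.** *If $\phi=\phi_h\to b$ and $\zeta_h\in\partial J_h(\phi_h)$, then*

$$|\zeta_h(w_V)-dJ(\Omega;V)|\le C\sum_{S=K_1\cap K_2}l_S\,\big|[\![\nabla\phi]\!]_S\big|\,(\omega_{K_1}+\omega_{K_2})+o(1). \tag{5.8}$$

*Proof.* For regular $\psi$, apply the tangential divergence theorem to $a_hV$ on each planar piece. Comparison with (3.5) gives

$$dJ_h(\psi;w_V)-T_h(\psi;V)=-\int_{\Gamma(\psi)}(j_h+\partial_na_h)\frac{w_V+V\cdot\nabla\psi}{|\nabla\psi|}+\sum_S\int_{\Gamma(\psi)\cap S}a_h[\![m]\!]\cdot(v_S-V).$$

Let $\psi\to\phi_h$, with $h$ and $w_V$ fixed. By (5.6), the first term is bounded in the limit by $C\max_K\omega_K$. This is $o(1)$, since $\nabla b$ is uniformly continuous. By (3.3) and (3.4), the second term is bounded in the limit by the sum in (5.8). The convergence (5.5) holds for every sequence of regular functions tending to $b$, so it applies uniformly to these limits. Taking convex combinations finishes the proof. □

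*Proof of theorem 4.4(i).* We have $l_S\le Ch^{d-2}$, and $l_S=0$ unless $S$ meets $\Gamma(\phi)$. If $K$ meets $\Gamma(\phi)$, so does $K_x$ for each vertex $x$ of $K$. Their sections are joined by a path in $\Gamma(\phi)$ of length at most $Ch$. The difference in (5.7) is therefore bounded by the sum of the jumps over the boundedly many faces that meet this path. By the Cauchy–Schwarz inequality, the right side of (5.8) is at most $C\|V\|_{L^\infty}R_h(\phi_h)+o(1)$. Take $\zeta_h=0$. The last assertion follows because $O(h^{1-d})$ faces meet $\Gamma(\phi_h)$. □

### 5.4 Three dimensions

Suppose that theorem 4.2 fails. Along a sequence $h\to0$, there are then $\phi=\phi_h\to b$ and $\zeta_h\in\partial J_h(\phi)$ with

$$|\zeta_h(w)|\le o(1)\int_{\Gamma(\phi)}|w|\qquad\text{uniformly in }w\in W_{h,1}. \tag{5.9}$$

We will show that (5.9) forces the sum in (5.8) to vanish in the limit, for $V$ supported near $x_0$.

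After a scaling, $\nu=\nabla b(x_0)$ is a unit vector. Add $e_0=-(e_1+e_2+e_3)$ to the standard basis. The edge vectors at a node are the vectors $he$, where $e$ is the sum of a nonempty proper subset of $\{e_0,\dots,e_3\}$. By assumption, $\nu\cdot e\ne0$ for each of them. Hence $\nu\cdot e$ has the unique maximizer $e_*=\sum_{\nu\cdot e_i>0}e_i$. Fix $c_0>0$ such that

$$|\nu\cdot e|\ge4c_0\ \text{ for all }e,\qquad\nu\cdot(e_*-e)\ge4c_0\ \text{ for }e\ne e_*. \tag{5.10}$$

Let $\epsilon\ll c_0$; it will be fixed in lemma 5.5. Choose a ball $B$ around $x_0$ in which, for small $h$, we have $|\nabla\phi-\nu|\le\epsilon$, and $|a_h-a(x_0)|\le\epsilon$ on $\Gamma(\phi)$. We work in a smaller concentric ball. The constants $C$ do not depend on $\epsilon$ or $B$.

Use orthonormal coordinates $(y,x_3)$, with $y\in\mathbb R^2$ and the last axis along $\nu$. Then $\Gamma(\phi)$ is a graph $x_3=g(y)$ with $|\nabla g|\le C\epsilon$. Write $\hat w(y)=w(y,g(y))$.

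By (5.10), all edges and faces are uniformly transversal to the graph. The areas of the sections and the lengths of the ridges thus depend continuously on $\phi$, and $v_S$ stays bounded. For $w$ supported in $B$, it follows that $\zeta_h(w)$ is given by (3.5), whether or not $\phi$ is regular.

The distribution $\Delta g$ is a measure on the projected ridges, with density $-\theta_S(1+O(\epsilon))$. By (3.3) and (3.4), the last term of (3.5) equals $\int(a(x_0)+O(\epsilon))\hat w\,d\Delta g$. Since $a(x_0)\neq0$, inequality (5.9) implies

$$\Big|\int\nabla g\cdot\nabla\hat w\,dy\Big|\le C\epsilon\int|\hat w|\,d|\Delta g|+C\int(1+|\nabla u_h|^2)|\hat w|\,dy. \tag{5.11}$$

We need three local quantities.

- Let $\sigma(y)$ be the largest value of $|\nabla\phi|_K-\nabla\phi|_{K'}|$ over active elements whose projected sections meet the disc $B(y,5h)$. It tends to zero uniformly.
- Let $f(y)$ be the supremum of $1+|\nabla u_h|^2$ within distance $20h$ of $(y,g(y))$. By (5.6), $\int f\,dy\le C$.
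- For $s>0$, let $\tau_s(y)^2=s^{-2}\int_{|v|\le s}|\nabla g(y+v)-\nabla g(y)|^2\,dv$.

The next lemma says that the surface controls the level-set function. This is where the dimension matters.

**Lemma 5.4.** *Almost everywhere, $\sigma\le C(\tau_{20h}+hf)$.*

*Proof.* Fix $y$ and write $\tau=\tau_{20h}(y)$. Fix also $\delta\ll c_0$. Around the projection of each node $z$ with $|\phi(z)|\le\delta h$, draw the open disc of radius $\delta h$. The graph over this disc lies within $C\delta h$ of $z$, so the closed discs are disjoint.

Call an element *fat* if its projected section contains a point outside the discs. The corresponding point of the graph is at least $\delta h/2$ from every node. By (5.10), the values of $\phi$ on a fat element thus cover an interval $[-ch,ch]$. Its section therefore contains a disc of radius $ch$, as is seen by contracting an inscribed ball toward an extreme vertex. We also note that

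$$\text{an element with vertex values }\phi\ge c_0h\text{ and }\phi\le-c_0h\text{ is fat,} \tag{5.12}$$

since the edge between these vertices meets the graph far from all nodes.

*Fat elements.* By Poincaré's inequality, there is an affine function $\ell$ with gradient $(-\nabla g(y),1)$ such that $\|\hat\ell\|_{L^2(B(y,20h))}\le C\tau h^2$. Let $K$ be a fat element over $B(y,20h)$. Then $|\ell|\le C\tau h$ on the plane of its section, near $K$. Consequently,

$$\|\ell-\Lambda_K\phi\|_{L^\infty(K)}\le C\tau h,\qquad\Lambda_K=\frac{\nabla\ell\cdot\nabla\phi}{|\nabla\phi|^2}\Big|_K=1+O(\epsilon).$$

If two fat elements share an edge, then $|\phi|\ge c_0h$ at one of its ends, so $|\Lambda_K-\Lambda_{K'}|\le C\tau$.

Any two points of $B(y,15h)$ outside the discs are joined by a path in $B(y,16h)$ that goes around the discs. The elements along the lifted path are fat. Consecutive ones share a point other than a node, and hence an edge. There are only boundedly many of them. Thus, for a single $\Lambda=1+O(\epsilon)$,

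$$|\phi-\ell/\Lambda|\le C\tau h\quad\text{at all vertices of fat elements over }B(y,15h). \tag{5.13}$$

Put $q=\nabla\ell/\Lambda$.

*Other active elements.* Let $K$ be one of the elements defining $\sigma(y)$, and suppose that it is not fat. Its section lies over a single disc, whose node $z$ is a vertex of $K$. By (5.10) and (5.12), the other three vertices have a common sign, and $z$ has the opposite sign. By symmetry, assume that $\phi(z)=-t<0$. The other vertices then have the form $z+he$ with $\nu\cdot e>0$.

The node $z$ belongs to a fat element, because the graph over the boundary of its disc lies in its star. If $\nu\cdot e>0$ and $e\ne e_*$, then $z+he$ also belongs to a fat element. Indeed, (5.12) applies to the edge from $z+he$ to $z+he-he_*$. Hence (5.13) can fail only at the node $x=z+he_*$.

*The remaining node.* Define $s$ by $q\cdot(x-z)=(1+s)(\phi(x)-\phi(z))$. By (5.10), $\phi\ge c_0h$ at all vertices of the star of $x$ except $z$. The graph within this star is therefore a closed fan of shape-regular triangles of diameter comparable to $t$. Their vertices are the points

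$$z+t\,\frac{x'-z}{\phi(x')-\phi(z)},$$

where $x'=x$ for the apex, and $x'$ runs over the nodes around the edge $zx$ for the rim.

Consider the affine function with gradient $q$ and value $-t$ at $z$. It equals $st$ at the apex and, by (5.13), is $O(\tau t)$ on the rim. With $H$ the hat function of the apex, it follows that

$$q_3\nabla g=\text{const}+st\,\nabla H+O(\tau)\quad\text{on the projected fan}.$$

The trace of the nodal basis function of $x$ is a positive multiple of $H$. Insert it into (5.11), and use $\int\nabla H=0$ and $\int|\nabla H|^2\ge c$. We obtain

$$|s|t\le C\tau t+C\epsilon(|s|+\tau)t+Cf(y)t^2 .$$

For small $\epsilon$, this gives $|s|\le C(\tau+hf(y))$. Together with (5.13), it shows that $|\nabla\phi|_K-q|\le C(\tau+hf(y))$ for all elements defining $\sigma(y)$. □

**Lemma 5.5.** *If $\epsilon$ is small enough and $\eta$ is a smooth cutoff function with sufficiently small support around the projection of $x_0$, then $M:=\int\eta^2\sigma^2\,dy=o(h)$.*

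*Proof.* Let $L=Nh$, with $N\ge10$ to be chosen. Constants that depend on $N$ are written $C_N$. Let $k_L$ be a standard radial mollifier supported in $\overline{B(0,L)}$, with $k_L\ge cL^{-2}$ on $B(0,L/2)$. Put $g_L=k_L*g$ and

$$P(v)=\|\eta\,(\nabla g(\cdot+v)-\nabla g)\|_{L^2},\qquad Q=\int k_L(v)P(v)^2\,dv.$$

For shifts of size $O(h)$, we have $P(v+v')\le P(v)+P(v')+O(h)$. Write $v=v'+(v-v')$ and average over $|v'|\le L/4$. This gives $P(v)^2\le CQ+O(h^2)$ for $|v|\le L/4$, and then for $|v|\le2L$ by subadditivity. Therefore

$$\int\eta^2\tau_s^2\le CQ+O(h^2),\qquad 0<s\le2L. \tag{5.14}$$

Lemma 5.4 implies $\sigma^2\le C(\tau_{20h}^2+\sigma hf)$. Since $\sigma\to0$ uniformly and $\int f\le C$,

$$M\le CQ+o(h). \tag{5.15}$$

To bound $Q$, let $w$ interpolate $\eta(y)^2(x_3-g_L(y))$ on the elements meeting the graph, and let it vanish at all other nodes. Then $\hat w=\eta^2(g-g_L)+E$, where $E$ is the interpolation error. Convolving $\nabla k_L$ with $\nabla g-\nabla g(y)$ shows that $|D^2g_L|\le C\tau_{2L}(y)/L$ on $B(y,3h)$. Hence

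$$\sup_{B(y,h)}|E|\le\frac{Ch}{N}\,\eta(y)^2\tau_{2L}(y)+O(h^2). \tag{5.16}$$

Mollification reproduces affine functions. Chaining discs of radius $h$, we also find

$$\sup_{B(y,h)}|g-g_L|\le CL\operatorname*{osc}_{B(y,2L)}\nabla g\le C_Nh^{-1}\int_{B(y,3L)}\sigma . \tag{5.17}$$

In particular, $g-g_L$ and $\hat w$ are uniformly $o(h)$. The last term of (5.11) is thus $o(h)$.

For the left side of (5.11), apply the identity $2A\cdot(A-A')=|A-A'|^2+|A|^2-|A'|^2$ with $A=\nabla g(y)$ and $A'=\nabla g(y+v)$. This gives

$$\int\nabla g\cdot\nabla\big(\eta^2(g-g_L)\big)=\frac Q2+\frac12\int(\eta^2-k_L*\eta^2)|\nabla g|^2+\int(g-g_L)\nabla\eta^2\cdot\nabla g=\frac Q2+o(h).$$

Since $|\int\nabla g\cdot\nabla E|\le\int|E|\,d|\Delta g|$, we conclude that

$$Q\le C\int|E|\,d|\Delta g|+C\epsilon\int\eta^2|g-g_L|\,d|\Delta g|+o(h).$$

A ridge of positive length separates two active elements, so $|\Delta g|(B(y,h))\le Ch\sigma(y)$. By Fubini's theorem,

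$$\int F\,d|\Delta g|\le Ch^{-1}\int\sigma(y)\sup_{B(y,h)}F\,dy\qquad\text{for }F\ge0.$$

Apply this with (5.16) and (5.17), and use (5.14) and the Cauchy–Schwarz inequality. Replacing a value of $\eta$ by one at distance $O(h)$ costs $o(h)$ in total. The result is

$$Q\le\frac CN(M+Q)+C_N\epsilon M+o(h).$$

Choose first $N$ large and then $\epsilon$ small. By (5.15), $Q=o(h)$ and $M=o(h)$. □

*Proof of theorem 4.2.* Take $\eta=1$ near the projection of $x_0$, and let $V$ be supported in a sufficiently small ball around $x_0$. For the faces contributing to (5.8), $l_S$ is the length of $\Gamma(\phi)\cap S$. When it is positive, the elements $K_1$, $K_2$, and the associated $K_x$ are all active. By (5.7), the sum in (5.8) is at most $C_Vh^{-1}M+o(1)$, which tends to zero by lemma 5.5. Moreover, $\zeta_h(w_V)\to0$ by (5.9). Hence $dJ(\Omega;V)=0$ for all such $V$, which contradicts the choice of $x_0$. □

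### 5.5 Two dimensions

We now prove theorems 4.1 and 4.4(ii). By lemma 5.2, we may decrease $\epsilon_0$ so that $c\le a_h\le C$ on $\mathcal T_\Gamma$ for small $h$. Given a small $\epsilon$, we construct a local minimizer in $\mathcal N_h(C\sqrt\epsilon)$ for every $h<h(\epsilon)$. It satisfies $R_h\le C$ if $b\in C^2$. The constants $c,C$ are independent of $\epsilon$, so a diagonal choice then proves both statements.

**Step 1: a polygon through mesh nodes.** Interpolate $b$ linearly on a fixed Kuhn mesh of size $H$. Change the nodal values by at most $H^2$ to nonzero rational numbers. A generic choice ensures that gradients on adjacent elements are not parallel, and that no gradient is orthogonal to a nonzero integer vector of length at most 20. For small $H$, the resulting function is within $\epsilon$ of $b$. It defines a polygon $P$, whose sides lie on the zero lines of its affine pieces $\ell_k$.

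At the corner $z$ between sides $k$ and $k+1$, put $\vartheta_z=|\nabla\ell_k-\nabla\ell_{k+1}|\le2\epsilon$. If $b\in C^2$, there are $O(1/H)$ corners, each with $\vartheta_z\le CH$. In that case,

$$\sum_z\vartheta_z\le C. \tag{5.18}$$

Constants that depend on $P$ are written $C_P$.

Write the line of side $k$ as $p_k\cdot x=c_k$, with $p_k\in\mathbb Z^2$. Round each $c_k$ to a multiple of $h\prod_i|\det(p_i,p_{i+1})|$. By Cramer's rule, the corners of the new polygon $P_h$ are mesh nodes. We shift the $\ell_k$ accordingly.

Interpolate the $O(h)$ displacements of consecutive corners with a fixed partition of unity. This gives a diffeomorphism carrying $P$ to $P_h$, within $O(h)$ of the identity in $C^1$. Thus $\partial P_h$ is the zero set of a Lipschitz function $b_h$ within $2\epsilon$ of $b$.

Call the nodes on $\partial P_h$ *pins*, and the open segments between consecutive pins *links*. Set $\vartheta_z=0$ at pins that are not corners. The links have lengths between $20h$ and $C_Ph$ and are not parallel to any edge. Up to translation and scaling, there are finitely many of them.

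**Step 2: the links can be varied independently.** Let $E_1,E_2,\dots$ be the edges crossed by a link $I$, in order, and let $N_I$ be the set of their endpoints. The open star of a node is a convex hexagon, so $I$ meets it in an interval. Hence each $E_{i+1}$ shares one endpoint with $E_i$ and introduces one new node.

The sets $N_I$ contain no pins, since a pin within $2h$ of $I$ is one of its ends. They are also disjoint. Indeed, two links that meet the same open star must share a pin, where they form an angle $\pi-O(\epsilon)$. But a star subtends an angle of at most $\pi-c$ at every node other than its center. Similarly, distinct pins have no common neighbor, and the neighbors of a pin belong to no $N_I$ other than those of its two links.

Define $\phi^0\in W_{h,1}$ as follows. On $N_I$, with $I$ in side $k$, it equals $\ell_k$. At the remaining neighbors of a pin, it equals $\ell_k$ for a side $k$ containing that pin. At all other nodes, it equals $b_h$. The nodal values of $\phi^0-b_h$ are at most $C\epsilon h$ in size, so $\phi^0\in\mathcal N_h(C\epsilon)$. Since $\phi^0$ vanishes on $\partial P_h$ and has only one zero on each flow line, $\Gamma(\phi^0)=\partial P_h$.

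Now slide each crossing point along its edge $E_i$ to a point $y_i$ with outward offset $t_i$ from its link. We require $|t_i|\le\mu h$, where $\mu>0$ is small depending on $P$ and $\epsilon$. On each $N_I$, keep one nodal value on $E_1$, and determine the others successively by requiring zeros at the $y_i$. This defines $\phi^t\in\mathcal N_h(C\epsilon)$, with the same nodal signs as $\phi^0$, and

$$|\phi^t-\phi^0|\le C_P\max_{E_i\cap I\ne\emptyset}|t_i|\quad\text{on }N_I. \tag{5.19}$$

The boundary $\Gamma(\phi^t)$ is the polygon through the pins and the points $y_i$. Its pieces make angles of at most $C_P\mu$ with their links.

**Step 3: minimization with the pins fixed.** Let $t$ minimize the smooth function $J_h(\phi^t)$ over the box $|t_i|\le\mu h$. We claim that $t$ is an interior point. With $u_h$ the corresponding state, put

$$m_I=h\sum_{K\cap\overline I\ne\emptyset}\big(1+\|\nabla u_h\|^2_{L^\infty(K)}\big).$$

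Choose $U$ as in (5.3) for $O=P$. Then $\|\nabla U\|_{L^2(\partial P)}\le C_P$, and hence $\varrho(\Omega(\phi^t),U)\le C_P\mu+o(1)$, uniformly over the box. For small $h$, estimates (5.6) and (5.4) give

$$\sum_Im_I\le C,\qquad\max_Im_I\le C_P\mu^2. \tag{5.20}$$

Let $\theta_i$ be the signed jump (3.3) at $y_i$. The velocity $dy_i/dt_i$ has normal component $1+O(C_P\mu)$ on both adjacent pieces. Differentiating (2.4) as in (3.5), we find

$$\frac{\partial J_h}{\partial t_i}=A_i\theta_i+B_i,\qquad A_i\ge c,\qquad\sum_{E_i\cap I\neq\emptyset}|B_i|\le Cm_I .$$

Here $B_i$ is the integral over the two adjacent pieces.

If $|t_i|<\mu h$, this derivative vanishes. If $t_i=\mu h$, it is nonpositive, while $\theta_i\ge0$ because the offset is maximal. The case $t_i=-\mu h$ is symmetric. In each case, $|\theta_i|\le C|B_i|$.

The offset vanishes at both ends of a link. Each piece therefore makes an angle of at most $Cm_I$ with $I$, and

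$$|t_i|\le C_Phm_I\le C_P\mu^2h<\mu h \tag{5.21}$$

for small $\mu$. This proves the claim. We also take $\mu$ so small that $m_I\le\epsilon$.

**Step 4: rescaling without moving the boundary.** At a pin $z$ with links $I$ and $I'$, let $\nu$ be the outward normal of $I$, and put

$$\delta_z^2=A(\vartheta_z+m_I+m_{I'})\le4A\epsilon .$$

The large constant $A$ is fixed in step 5, independently of $\epsilon$ and $P$. The two normals of $\Gamma(\phi^t)$ at $z$ are within $C\delta_z^2/A$ of $\nu$.

The three edge vectors at $z$ with positive $\nu$-component have the form $he'$, $h(e'+e'')$, $he''$, where $\nu\cdot e'\ge\nu\cdot e''>0$. Thus $\nu\cdot e'\ge c$. Let $K_z^+$ be the element with vertices $z$, $x_1=z+h(e'+e'')$, and $x_2=z+he'$. Let $K_z^-$ be its reflection in $z$. Both elements meet the boundary only at $z$.

The highest neighbor of $z$ above the line of a link has no neighbor strictly below that line. It is therefore not an endpoint of an edge crossed by the link. For $I$, this neighbor is $x_1$, and for $I'$, it is $x_1$ or $x_2$. Hence $x_1$ and $x_2$ do not both lie in $N_I$, nor both in $N_{I'}$. The same holds for $K_z^-$.

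Call each set $N_I$, and each remaining neighbor of a pin, a *class*. Multiplying the values on a class by a positive number does not change the zero set. We choose the factors so that the rescaled function $\phi$ satisfies, for the vertices $x_1,x_2$ of each $K_z^\pm$,

$$\Big|\log\frac{\phi(x_1)}{\phi(x_2)}-\log\frac{\nu\cdot(x_1-z)}{\nu\cdot(x_2-z)}\Big|\ge\delta_z . \tag{5.22}$$

Each condition involves two different classes, and each class occurs in at most four conditions. Assign the factors $e^s$ one class at a time, with $0\le s\le9\delta$. Here $\delta$ is the largest $\delta_z$ among the at most two pins adjacent to the class. Earlier choices exclude at most four intervals of length $2\delta$, so a choice is always possible.

Since $|\phi^t|\le Ch$ on the classes, $\phi\in\mathcal N_h(C\sqrt{A\epsilon})$. Because $|\nu\cdot(x_k-z)|\ge ch$, condition (5.22) implies

$$\Big|\frac{\nabla\phi}{|\nabla\phi|}-\nu\Big|\ge c\delta_z\quad\text{on }K_z^\pm. \tag{5.23}$$

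**Step 5: local minimality.** Let $\psi\in W_{h,1}$ be close to $\phi$, and obtain $\psi_0$ by setting its values at the pins to zero. Then $\Gamma(\psi_0)$ is one of the polygons of step 2, with offsets close to $t$. Since $J_h$ depends only on the domain, step 3 gives $J_h(\psi_0)\ge J_h(\phi)$.

Now apply (5.1) to $\psi_0$ and $\psi$. The set $Z$ lies in the stars of the pins, and its area in the star of $z$ is at most $Ch|\psi(z)|$. The function $\psi$ vanishes at all vertices of $\Gamma(\psi_0)$ other than the pins. For $\psi$ close enough to $\phi$, the two negative terms of (5.1) are thus bounded by $CA^{-1}\sum_z\delta_z^2|\psi(z)|$.

If $\psi(z)\neq0$, then $\Gamma(\psi)$ crosses $K_z^+$ or $K_z^-$ in a segment of length at least $c|\psi(z)|$. This segment is close to $z$, so $\xi$ equals one of the two normals at $z$ there. By (5.23), $|n-\xi|\ge c\delta_z$ on it. Consequently,

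$$J_h(\psi)-J_h(\psi_0)\ge\Big(c-\frac CA\Big)\sum_z\delta_z^2|\psi(z)|.$$

Fix $A$ large, and take $\epsilon$ small depending on $A$. Then $\phi$ is a local minimizer, which proves theorem 4.1.

**Step 6: the roughness.** Let $b\in C^2$. The faces meeting the boundary are the $E_i$ and the edges at the pins. Across these, $\nabla\phi^0$ jumps only at the corners, by at most $C\vartheta_z$. By (5.18)–(5.21), for small $\mu$,

$$R_h(\phi^t)\le C\sum_z\vartheta_z^2+C_P\sum_Im_I^2\le C+C_P\mu^2\le C.$$

The rescaling multiplies the jumps across the $E_i$ by bounded factors. At a pin, it changes the jumps by at most $C$ times the largest $\delta_z$ of that pin and the two adjacent pins. Therefore $R_h(\phi)\le CR_h(\phi^t)+C\sum_z\delta_z^2\le C$. This proves theorem 4.4(ii). □

### 5.6 Fitted meshes

*Proof of theorem 4.4(iii).* On $\Gamma_h$, we have $|b|\le Ch^2$, and the normal is within $Ch$ of $\nu=\nabla b/|\nabla b|$. By shape regularity, $|b|\ge ch$ at the nodes not on $\Gamma_h$.

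After the barycentric subdivision, a simplex with all its vertices on $\Gamma_h$ is contained in $\Gamma_h$. Each $(d-2)$-dimensional mesh face $e\subset\Gamma_h$ is therefore surrounded by at least two elements on each side of $\Gamma_h$. Inserting the barycenters doubles this number. On each side, there is then an element $K_e^\pm$ that meets $\Gamma_h$ exactly in $e$. Call its two other vertices $x_1$ and $x_2$.

Label the nodes by bounded nonnegative integers $k(x)$, with different labels at adjacent nodes. Let $\delta=Ah^{1/2}$. Set $\phi=0$ at the nodes of $\Gamma_h$, $\phi=(1+\delta k)b$ at their other neighbors, and $\phi=b$ at the remaining nodes. Then $\|\phi-b\|_{W^{1,\infty}}\le C(\delta+h)$ and $\Gamma(\phi)=\Gamma_h$.

For a vertex $z$ of $e$, we have $b(x_i)=(1+O(h))\nabla b(z)\cdot(x_i-z)$. Since $k(x_1)\ne k(x_2)$, the argument leading to (5.23) gives

$$\Big|\frac{\nabla\phi}{|\nabla\phi|}-\nu(z)\Big|\ge c\delta\quad\text{on }K_e^\pm.$$

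Let $U$ be a smooth extension of $u$. Then $\varrho(\Omega(\phi),U)\le Ch$. Since $p\ge d/2$, estimate (5.4) shows that $|\nabla u_h|\le C$ on $\mathcal T_\Gamma$.

Let $\psi$ be close to $\phi$, and put $t_e=\max_e|\psi|$. The set $Z$ has measure at most $Ch^{d-1}\sum_et_e$, and $|\theta_e|\le Ch$. The negative terms of (5.1) are thus bounded by $Ch^{d-1}\sum_et_e$.

On at least a quarter of $e$, the function $\psi$ has one sign and modulus at least $t_e/2$. Slicing orthogonally to $e$ shows that $\Gamma(\psi)$ has measure at least $ch^{d-2}t_e$ in one of the elements $K_e^\pm$. There, $|n-\xi|\ge c\delta$. Hence

$$J_h(\psi)-J_h(\phi)\ge(cA^2-C)\,h^{d-1}\sum_et_e,$$

which is nonnegative for a sufficiently large fixed $A$. □

## References

1. M. Berggren. Shape calculus for fitted and unfitted discretizations: domain transformations vs. boundary-face dilations. arXiv:2210.10411.
2. A. Braides, M. S. Gelli, and M. Novaga. Motion and pinning of discrete interfaces. *Arch. Ration. Mech. Anal.* 195 (2010), 469–498.
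3. E. Burman. Ghost penalty. *C. R. Math.* 348 (2010), 1217–1220.
4. E. Burman, C. He, and M. G. Larson. Comparison of shape derivatives using CutFEM for ill-posed Bernoulli free boundary problem. arXiv:2008.09668.
5. F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
6. K. Deckelnick, P. J. Herbert, and M. Hinze. Convergence of a steepest descent algorithm in shape optimisation using $W^{1,\infty}$ functions. arXiv:2310.15078.
7. M. C. Delfour and J.-P. Zolésio. *Shapes and Geometries*, 2nd ed. SIAM, 2011.
8. W. M. Feldman and P. S. Morfe. The occurrence of surface tension gradient discontinuities and zero mobility for Allen–Cahn and curvature flows in periodic media. arXiv:2108.00558.
9. P. Gangl and M. H. Gfrerer. A unified approach to shape and topological sensitivity analysis of discretized optimal design problems. arXiv:2209.15491.
10. M. H. Gfrerer and P. Gangl. On the importance of smoothness, interface resolution and numerical sensitivities in shape and topological sensitivity analysis. arXiv:2601.03967.
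11. W. Gong, C. Ma, and Z. Zhang. An unfitted finite element method for PDE-constrained shape optimization via shape gradient flow. arXiv:2604.08917.
12. D. Jerison and C. E. Kenig. The Neumann problem on Lipschitz domains. *Bull. Amer. Math. Soc.* 4 (1981), 203–207.
13. D. Jerison and C. E. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains. *J. Funct. Anal.* 130 (1995), 161–219.
14. F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.
15. C. Mallon et al. Neural level set topology optimization using unfitted finite elements. arXiv:2303.13672.
16. J. Manyer and Z. J. Wegert. Shape calculus for unfitted discretisations on manifolds. arXiv:2612.38285.
17. M. Mitrea and M. Taylor. Boundary layer methods for Lipschitz domains in Riemannian manifolds. *J. Funct. Anal.* 163 (1999), 181–251.
18. R. Nittka. Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains. *J. Differential Equations* 251 (2011), 860–880.
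19. M. A. Olshanskii, A. Reusken, and J. Grande. A finite element method for elliptic equations on surfaces. *SIAM J. Numer. Anal.* 47 (2009), 3339–3358.
20. J. Shahan and S. W. Walker. Exact shape derivatives with unfitted finite element methods. Discussed in [21].
21. Z. J. Wegert, M. Berggren, and V. J. Challis. Shape calculus and automatic differentiation for multi-phase level-set topology optimisation with unfitted finite elements. arXiv:2609.15084.
22. Z. J. Wegert, J. Manyer, C. Mallon, S. Badia, and V. J. Challis. Level-set topology optimisation with unfitted finite elements and automatic shape differentiation. arXiv:2504.09748.
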